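# Fractal steady state of the strongly active Dyson Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active Dyson Brownian motion is a zero-temperature gas of $N$ non-crossing run-and-tumble particles with logarithmic repulsion in a harmonic well. Its fluctuations have been computed in the harmonic approximation, which requires a small activity $\kappa=v_0^2/(g\lambda)$. We treat large $\kappa$ rigorously, for any fixed tumbling rate $\gamma\ge0$. When $N$ and $\kappa$ diverge at any relative rate, the rescaled gaps converge to a stationary sequence whose law contains no parameter. A gap of this sequence exceeds $s$ with probability of order $s^{-2/3}$. When $\kappa/N$ has a limit in $(0,\infty]$, the rescaled empirical measure converges in law to a random measure. If the limit of $\kappa/N$ is finite, this measure is almost surely singular, with exact dimension $2/3$. If it is infinite, the measure is purely atomic and is given by a variational formula over martingales. In both cases the mean mass beyond $z$ is asymptotic to $A(\gamma)z^{-2}$, which is the integrated form of the $1/x^3$ tail seen in simulations. The same amplitude governs every limit point of the active Calogero-Moser model in the corresponding regime.

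## I. INTRODUCTION

The steady state of many interacting active particles is rarely known beyond perturbation theory, since no Gibbs measure describes it. One dimension has a further difficulty. If the particles cannot cross, persistence jams them together, and the usual Dean-Kawasaki hydrodynamics fails [1, 2]. Other methods are then needed to find what a strongly driven gas looks like.

A natural test case is the active Dyson Brownian motion (active DBM) of Touzo, Le Doussal and Schehr [1]. The positions $x_1<\dots<x_N$ obey

$$\dot x_i=-\lambda x_i+\frac{2g}{N}\sum_{j\ne i}\frac1{x_i-x_j}+v_0\sigma_i(t),\tag{1}$$

where the $\sigma_i=\pm1$ are independent and flip at rate $\gamma$. By $\gamma=0$ we mean the persistent limit, in which the $\sigma_i$ are frozen fair signs and $x$ is the corresponding fixed point. Besides $\gamma/\lambda$, the only dimensionless parameter is the activity

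$$\kappa=\frac{v_0^2}{g\lambda}.$$

We will also replace the pair force $2g/(Nr)$ by

$$w(r)=c_0r^{-\alpha},\qquad \alpha\ge1,\quad c_0>0.\tag{2}$$

The case $\alpha=3$ is the active Calogero-Moser (CM) model.

In Ref. [3] the covariance of the positions was computed for $\gamma\to0$ by linearizing (1) around the zeros of the Hermite polynomial. The linearization requires $\kappa\ll1$. It was extended to finite $\gamma$ on the circle in [4], and to the active CM model in [5]. These calculations predict that the Wigner semi-circle is lost at $\kappa\sim N$, but they cannot describe what replaces it. For $\kappa\gg N$, simulations show clusters and a bell-shaped mean density of width $v_0/(\lambda\sqrt N)$ with a $1/x^3$ tail [1]. The same tail was observed for the CM model in [5], where it was conjectured to be universal and left unexplained. The statistics of the gaps were posed as an open problem in [1, 3].

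In this paper we address these three questions at strong activity: the gaps, the state that replaces the semi-circle, and the tail. We find that a smooth mean density hides a fractal arrangement of the particles.

A heuristic force balance indicates why. A group of $n$ consecutive particles is squeezed by active forces of order $v_0\sqrt n$. If it has length $\ell$, its repulsion pushes back with a force of order $gn^2/(N\ell)$. This gives $n\propto\ell^{2/3}$.

Our proofs rest on three exact properties of (1).

* The inverse distances are a contraction of the forces. This is a two-configuration version of the classical identity between the squared logarithmic force and the CM potential, which underlies [3, 6].
* Every large gap is a contact point of the convex minorant of a perturbed random walk plus a parabola. The Brownian version of this contact set was studied by Groeneboom [7].
* The partial sums of the positions obey a comparison principle. Its proof uses the Abel summation familiar from majorization theory [8]. It differs from the known coordinatewise monotonicity of the Dyson flow [9].

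The link between hard-core dynamics and convex minorants is classical for sticky particles [10].

## II. MAIN RESULTS

We state the results here. Section III contains the estimates at finite $N$, and Sections IV–VI prove Theorems 1–3 in turn. Throughout, $\lambda=1$, the rate $\gamma\ge0$ is fixed, $\langle\cdot\rangle$ is the stationary average, and $L=1+\log N$. The constants $c,C$ may depend on $\gamma$.

### A. Gaps

Set

$$\ell_0=\frac{2g}{Nv_0},\qquad y_i=\frac{x_i}{\ell_0},\qquad \Delta_k=y_{k+1}-y_k,\qquad p_N(s)=\frac1N\big\langle\#\{k:\Delta_k>s\}\big\rangle .$$

**Theorem 1.**

(a) *Let $n_*=\min(\kappa,N/L^{13})$. For all $N,v_0,g$,*

$$c\,s^{-2/3}\le p_N(s)\le C\,s^{-2/3}\qquad\text{for }1\le s\le c\,n_*^{3/2}.\tag{3}$$

(b) *Let $N\to\infty$ and $\kappa\to\infty$ at any relative rate, and let $k$ be a uniform label. Then $(y_{k+j}-y_k)_{j\in\mathbb Z}$ converges, in finite-dimensional distributions, to a strictly increasing sequence $(y^\infty_j)$ with stationary increments. Its law depends neither on the relative rate nor on $\gamma$. It satisfies*

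$$c\,s^{-2/3}\le\mathbb P(y_1^\infty>s)\le C\,s^{-2/3}\quad(s\ge1),\qquad\Big\langle\sum_{j\ne0}(y_j^\infty)^{-2}\Big\rangle=1 .$$

The typical gap $\ell_0$ is thus smaller than the spacing $\sqrt g/N$ of the passive crystal by a factor of order $\sqrt\kappa$. For $1\ll\kappa\le N/L^{13}$, the gaps at the top of the range (3) form a fraction of order $1/\kappa$ of all gaps. These rare gaps already contribute order $v_0^2/N^2$ to the mean square gap, which is the order predicted in [3].

### B. The limiting steady state

We now measure lengths in units of $v_0/\sqrt N$. This amounts to setting $v_0^2=N$, and the coupling in (1) becomes $g_N=N/\kappa$. Let $\mu_N=N^{-1}\sum_i\delta_{x_i}$.

Let $B_t(u)$, $u\ge0$, be the centered Gaussian field with covariance $\min(u,u')\,e^{-2\gamma|t-t'|}$. For $u\in[0,1]$ define

$$\Gamma[B](u)=\inf_M\ \mathsf E\int_0^\infty e^{-s}B_{-s}(M_s)\,ds.\tag{4}$$

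Here $B$ is held fixed, $M$ ranges over càdlàg martingales in $[0,1]$ with mean $u$, and $\mathsf E$ averages over $M$. The starting point $M_0$ may be random.

**Theorem 2.** *If $g_N\to g\in[0,\infty)$, then $\mu_N$ converges in law to a random probability measure $\mu=\mu_{g,\gamma}$.*

(a) *If $g>0$, then almost surely*

$$\lim_{r\to0}\frac{\log\mu([x-r,x+r])}{\log r}=\frac23\qquad\text{for $\mu$-almost every }x.$$

*In particular $\mu$ has no atoms and is singular. If moreover $\gamma=0$, its support has Hausdorff dimension $2/3$.*

(b) *If $g=0$, then $\mu$ is almost surely purely atomic, and its quantile function is the derivative of $\Gamma[B]$.*

The mean measure $\langle\mu\rangle$ nevertheless has a smooth density $\phi$ (Section V A). For $g=0$ this establishes the scaling form conjectured in [1], in the sense of weak convergence.

### C. Tails and universality

We keep $v_0^2=N$ and allow any force (2), with $c_0$ depending on $N$. Let $x^{\rm eq}$ be the equilibrium without noise, and let $R_N=\max_i|x_i^{\rm eq}|$. The bound on the Hermite zeros gives $R_N\le2\sqrt{g_N}$ for the active DBM. It also shows that $R_N$ is bounded in the strongly active regime of the CM model studied in [5].

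**Theorem 3.** *Suppose that $R_N$ is bounded. Then the laws of $\mu_N$ are tight, and every limit point $\mu$ satisfies*

$$\lim_{z\to\infty}z^2\big\langle\mu((z,\infty))\big\rangle=A(\gamma):=\Big\langle\sup_M\ \mathsf E\int_0^\infty e^{-s}\big(B_s(M_s)-M_s\big)\,ds\Big\rangle,\tag{5}$$

*where $M$ ranges over bounded nonnegative càdlàg martingales. The amplitude does not depend on the interaction, and*

$$\frac1{2(1+2\gamma)}\le A(\gamma)\le\frac12.$$

*If $R_N\to0$, then $\mu_N$ converges in law to $\mu_{0,\gamma}$.*

Equation (5) is the integrated form of $\phi(z)\simeq2A(\gamma)/z^3$. In the doubly degenerate case $g=\gamma=0$, the function (4) is the convex minorant of Brownian motion. The known law of its slopes [11] gives $\phi(z)=\int_0^1\sqrt{m/2\pi}\,e^{-mz^2/2}dm$, in agreement with $A(0)=1/2$.

## III. DERIVATION OF THE RESULTS FOR FINITE $N$

### A. Stationary state and dissipation

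Let $U(x)=\frac12|x|^2+\sum_{i<j}W(x_j-x_i)$ with $W'=-w$. On the open chamber $x_1<\dots<x_N$, the function $U$ is 1-strongly convex and has compact sublevel sets. Consider $\dot x=-\nabla U+b(t)$, with $b$ bounded and piecewise constant. Then $\dot U\le-(U-\min U)+|b|^2/2$, and two solutions approach each other at least as fast as $e^{-t}$.

Hence exactly one solution is bounded on the whole time axis. It stays in a compact subset of the chamber determined by $\sup|b|$. For $b=v_0\sigma$ this solution is the stationary state. Stationarity gives, for smooth $\Psi$,

$$\Big\langle\frac{d}{dt}\Psi(x)\Big\rangle=0,\qquad\Big\langle\sigma_i\frac{d}{dt}\Psi(x)\Big\rangle=2\gamma\langle\sigma_i\Psi(x)\rangle.\tag{6}$$

Until Section III E the interaction is logarithmic. At a given time, set

$$S_k=\sum_{i\le k}\sigma_i,\qquad H_k=\frac1{v_0}\sum_{i\le k}\dot x_i,\qquad F_k=S_k-H_k,\qquad D=\frac{|\dot x|^2}{v_0^2}.$$

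The sequence $S$ is a simple random walk. Equation (1) becomes the force balance

$$f_i:=\sum_{j\ne i}\frac1{y_i-y_j}=\frac{x_i}{v_0}-(F_i-F_{i-1}).\tag{7}$$

**Lemma 1.** *We have $\langle|x|^2\rangle/v_0^2\le2(N/\kappa+L)$ and $\langle D\rangle\le2\gamma(\sqrt{NL/\kappa}+L)$.*

*Proof.* Apply (6) to $|x|^2$, to $U$ and to the coordinates. This gives

$$\langle|x|^2\rangle=g(N-1)+v_0\langle\sigma\cdot x\rangle,\qquad\langle|\dot x|^2\rangle=v_0\langle\sigma\cdot\dot x\rangle=2\gamma v_0\langle\sigma\cdot x\rangle.$$

Let $\hat\sigma$ be the Euclidean projection of $\sigma$ on the cone of nondecreasing sequences. Since $x$ lies in this cone, $\sigma\cdot x\le|\hat\sigma||x|$. For i.i.d. centered variables of unit variance, $\langle|\hat\sigma|^2\rangle=\sum_{k\le N}1/k\le L$ [11, Corollary 3.3]. Therefore $\langle|x|^2\rangle^{1/2}\le\sqrt{gN}+v_0\sqrt L$, and both bounds follow. ∎

### B. The forces control the inverse distances

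**Lemma 2.** *For increasing configurations $y,y'$ with forces $f,f'$,*

$$\sum_{i\ne j}\Big(\frac1{y_i-y_j}-\frac1{y_i'-y_j'}\Big)^2\le|f-f'|^2,\qquad\sum_{i\ne j}\frac1{(y_i-y_j)^2}=|f|^2.$$

*Proof.* Expand $|f-f'|^2$. The diagonal terms give the left side. Consider a triple $i<j<k$ with successive distances $a,b$ in $y$ and $a',b'$ in $y'$. Its cross terms add up to twice

$$\Big(\frac1a-\frac1{a'}+\frac1b-\frac1{b'}\Big)\Big(\frac1{a+b}-\frac1{a'+b'}\Big)-\Big(\frac1a-\frac1{a'}\Big)\Big(\frac1b-\frac1{b'}\Big)=\frac{(ab'-a'b)^2}{ab(a+b)\,a'b'(a'+b')}\ge0.$$

For the identity, take $y'=ty$, so that the triple terms vanish, and let $t\to\infty$. ∎

### C. Large gaps are contact points

**Lemma 3.** *For $0\le a<b\le N$, let $e_k$ be the height of $F_k$ above the chord joining $(a,F_a)$ to $(b,F_b)$. Then*

$$\sum_{a<k<b}(e_k)_+\Delta_k\le\tfrac12(b-a)^2.\tag{8}$$

*Moreover, if $\Delta_k\ge s$, there is a real $\theta$ such that*

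$$F_{k+j}-F_k\ge\theta j-j^2/s\qquad(-k\le j\le N-k).\tag{9}$$

*Proof.* Let $q_k=\sum_{a<i\le k<j\le b}(y_j-y_i)^{-1}$, so that $q_a=q_b=0$. By (7), for $a<k\le b$,

$$(F-q)_k-(F-q)_{k-1}=\frac{x_k}{v_0}-\sum_{j\notin(a,b]}\frac1{y_k-y_j}.$$

The right side increases with $k$. Thus $F-q$ is convex on $[a,b]$, which gives $e_k\le q_k$. Since $\sum_kq_k\Delta_k=\binom{b-a}2$, we obtain (8).

If $\Delta_k\ge s$, then $e_k\le q_k\le(k-a)(b-k)/s$ for all $a<k<b$. This says that the function $j\mapsto F_{k+j}+j^2/s$ lies at $j=0$ below all its chords across $0$. It therefore has a supporting line there, which is (9). ∎

### D. An upper bound on the local density

**Lemma 4.** *Let $1\le n\le\kappa$ and $K\ge1$. Suppose that, for a label $k$,*

$$|x_k|\le\frac{Kv_0}{\sqrt n},\qquad|F_j-F_k|\le K\sqrt n\,\Big(1+\frac{|j-k|}n\Big)^{7/8}\quad(0\le j\le N).\tag{10}$$

*Then $\#\{i:|y_i-y_k|\le n^{3/2}\}\le C_0Kn$, with $C_0$ an absolute constant.*

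*Proof.* Define

$$\nu(r)=\#\{i:|y_i-y_k|\le r\},\qquad\Lambda=\sup_{\rho\ge1}\frac{\nu(\rho n^{3/2})}{\rho n}<\infty.$$

We may assume $\Lambda\ge1$. Fix $\rho\ge1$ and put $\eta=\rho n^{3/2}$ and $z=y_k+\mathrm i\eta$. The resolvent $G(z)=\sum_i(z-y_i)^{-1}$ satisfies the standard identity $\frac12(G^2+G')=\sum_if_i/(z-y_i)$. Insert (7) and sum by parts. With $j(y)=\#\{i:y_i\le y\}$, this gives

$$\frac12(G^2+G')=\frac{x_k}{v_0}G+\frac{\ell_0}{v_0}\sum_i\frac{y_i-y_k}{z-y_i}+\int_{\mathbb R}\frac{F_{j(y)}-F_k}{(z-y)^2}\,dy.$$

The middle term has modulus at most $N\ell_0/v_0=2/\kappa\le2/n$. For $y=y_k+\eta t$ we have

$$1+|j(y)-k|/n\le1+\nu(\eta|t|)/n\le2\Lambda\rho(1+|t|).$$

By (10), the integral is therefore at most $CK\sqrt n(\Lambda\rho)^{7/8}/\eta\le CK\Lambda/n$. Finally, $|G'|\le|\operatorname{Im}G|/\eta\le|G|/\sqrt n$. Altogether,

$$|G|^2\le CK|G|/\sqrt n+CK\Lambda/n,\qquad\text{so}\qquad\sqrt n\,|G|\le C(K+\sqrt{K\Lambda}).$$

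Now $\nu(\eta)\le2\eta|G|=2\rho n\cdot\sqrt n|G|$. Taking the supremum over $\rho$ yields $\Lambda\le C(K+\sqrt{K\Lambda})$, and hence $\Lambda\le C_0K$. ∎

### E. A comparison principle

In this subsection the force is any $w$ of the form (2). Put $X(u)=x_{\lceil Nu\rceil}$ and $Y(u)=\int_0^uX$, and write $Y_k=Y(k/N)$. The function $Y$ is convex and piecewise linear. Summing the equations of motion gives

$$\dot Y_k=-Y_k-P_k(Y)+B_t(k/N),\qquad P_k(Y)=\frac1N\sum_{i\le k<j}w(x_j-x_i).\tag{11}$$

For the particle system, the forcing $B_t$ is the linear interpolation $B^N_t$ of $v_0S_k(t)/N$.

More generally, we allow any *step forcing*. By this we mean a bounded, right-continuous, piecewise constant map $t\mapsto B_t\in C[0,1]$ with $B_t(0)=0$. Let $\mathcal B$ be the completion of the step forcings for the norm $\|B\|=\int_{-\infty}^0e^t\|B_t\|_\infty dt$. Let $\Phi_N[B]$ be the bounded solution of (11) at time $0$, interpolated linearly in $u$. We write $\mathrm D^+$ for the upper right derivative in time.

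**Lemma 5.** *Let $B,B'$ be step forcings. Let $Z_k(t)$, $0\le k\le N$, be bounded and continuous in $t$, with strictly increasing slopes $z_i=N(Z_i-Z_{i-1})$. If*

$$\mathrm D^+Z_k\le-Z_k-P_k(Z)+B'_t(k/N),$$

*then $Z_k(0)\le\Phi_N[B](k/N)+\|B-B'\|$ for all $k$.*

*Proof.* Let $k$ maximize $Z_k-Y_k$ at time $t$, and put $\delta_i=z_i-x_i$. Then $\sum_{k<j\le m}\delta_j\le0$ and $\sum_{m\le i\le k}\delta_i\ge0$ for every $m$. By convexity of $w$,

$$P_k(Z)-P_k(Y)\ge\frac1N\sum_{i\le k<j}c_{ij}(\delta_i-\delta_j),\qquad c_{ij}=-w'(x_j-x_i).$$

The $c_{ij}$ are positive, decrease in $j$ and increase in $i$. Abel summation gives $\sum_{j>k}c_{ij}\delta_j\le0$ and $\sum_{i\le k}c_{ij}\delta_i\ge0$. Hence $P_k(Z)\ge P_k(Y)$.

The maximum $m(t)$ of $Z-Y$ therefore satisfies $\mathrm D^+m\le-m+\|B_t-B'_t\|_\infty$. Integrating from $-\infty$ proves the claim. ∎

In particular $\Phi_N$ is 1-Lipschitz from $\mathcal B$ to the uniform norm, and it extends to all of $\mathcal B$. The map $\Gamma$ is also 1-Lipschitz, by its definition. The next lemma bounds the total effect of the interaction.

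**Lemma 6.** *If the step forcing $B$ is linear on each cell $[(i-1)/N,i/N]$, then*

$$\Gamma[B](u)-R_N\min(u,1-u)\le\Phi_N[B](u)\le\Gamma[B](u).\tag{12}$$

*Proof.* Since $P_k\ge0$, we have $\partial_tY_t(u)\le-Y_t(u)+B_t(u)$ for every $u$. Let $M$ be admissible in (4), and let $h>0$. Apply alternately Jensen's inequality, which uses the convexity of $Y_t$, and this differential inequality over a time $h$. We obtain

$$Y_0(u)\le\mathsf E\int_0^\infty e^{-s}B_{-s}(M_{h\lceil s/h\rceil})\,ds.$$

Letting $h\to0$ proves the upper bound.

For the lower bound, let $\Gamma_t$ be (4) with $B_{-s}$ replaced by $B_{t-s}$. It is bounded and continuous in $t$. It is convex in $u$, because a mixture of martingales is a martingale. Holding $M$ at $u$ for a time $h$ gives

$$\Gamma_{t+h}(u)\le\int_0^he^{-s}B_{t+h-s}(u)\,ds+e^{-h}\Gamma_t(u).$$

Thus $\mathrm D^+\Gamma_t\le-\Gamma_t+B_t$.

Let $Y^{\rm eq}$ be the function $Y$ of the configuration $x^{\rm eq}$, and set $Z=\Gamma_t+Y^{\rm eq}$. The gaps of $Z$ are at least those of $x^{\rm eq}$, so $P_k(Z)\le P_k(Y^{\rm eq})=-Y_k^{\rm eq}$. Hence Lemma 5 applies with $B'=B$. It gives $Z\le\Phi_N[B]$ on the grid, and then everywhere by convexity of $Z$. Finally $|Y^{\rm eq}(u)|\le R_N\min(u,1-u)$, because $\sum_ix_i^{\rm eq}=0$. ∎

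## IV. LARGE $N$ LIMIT OF THE GAPS

We need one fact about the simple random walk, proved in Appendix A. Let $r$ be a power of two and let $r\le k\le N-r$. Denote by $E_{k,r}$ the event that, for some real $\theta$,

$$S_{k+j}-S_k\ge\theta j-\frac{|j|}{\sqrt r}-\frac{\sqrt{|j|}}L\qquad(|j|\le r).$$

**Lemma 7.**

(i) *$\mathbb P(E_{k,r})\le C/r$.*

(ii) *With probability at least $1-C/N$, for every $r$, each interval of length $4r$ contains at most $CL^3$ labels $k$ for which $E_{k,r}$ occurs.*

**Upper bound in (3).** Let $1\le s\le n_*^{3/2}$, and let $n$ be the largest power of two not exceeding $s^{2/3}$.

The process $H$ depends on $S$, so we control it pathwise. Scan the labels from the left, adding up $(H_i-H_{i-1})^2$. Whenever the sum exceeds $L^{-2}$, mark the current label and restart from zero. Mark also $0$ and $N$. There are at most $2+DL^2$ marks.

Suppose that $\Delta_k>s$ and that there is no mark within distance $r$ of $k$, where $r\le n$ is a power of two. The Cauchy-Schwarz inequality gives $|H_{k+j}-H_k|\le\sqrt{|j|}/L$ for $|j|\le r$. Also $j^2/s\le|j|/\sqrt r$ in this range. By (9), the event $E_{k,r}$ occurs.

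By Lemma 7(i), the large gaps at distance greater than $n$ from all marks number at most $CN/n$ on average. For any other large gap, the distance to the marks is at most $1$, or lies in $(r,2r]$ for a power of two $r<n$. On the event of Lemma 7(ii), there are at most $CL^4$ such gaps per mark. Therefore

$$Np_N(s)\le CN/n+C(1+\langle D\rangle)L^6.$$

Since $n\le\kappa$, Lemma 1 gives $\langle D\rangle\le C(\sqrt{LN/n}+L)$. Since $N/n\ge L^{13}$, the second term is at most $CN/n$. This proves the upper bound. Integrating it gives

$$\frac1N\Big\langle\sum_k\min(\Delta_k,s)\Big\rangle\le Cs^{1/3}\qquad(1\le s\le n_*^{3/2}).\tag{13}$$

**Lower bound in (3).** Let $1\le n\le n_*$, and let $k$ be uniform. We first show that (10) holds with probability at least $3/4$, for a constant $K=K(\gamma)$. There are three contributions.

* Lemma 1 gives $\langle x_k^2\rangle\le Cv_0^2/n$.
* Apply Kolmogorov's maximal inequality on the ranges $|j-k|\le2^mn$. The bound (10), with $S$ in place of $F$, fails with probability at most $CK^{-2}\sum_{m\ge0}2^{-3m/4}$.
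* Let $\mathcal M_k=\max_{j\ne k}|H_j-H_k|/|j-k|$. The Hardy-Littlewood maximal inequality gives $\langle\mathcal M_k^2\rangle\le C\langle D\rangle/N$. Moreover,
$$|H_j-H_k|\le\mathcal M_k\sqrt n\,(N/n)^{1/8}\cdot\sqrt n\,(|j-k|/n)^{7/8}.$$
The first factor has second moment at most $C\langle D\rangle(n/N)^{3/4}\le C$.

Markov's inequality now gives the claim. Put $m=\lceil C_0Kn\rceil$ and suppose $m\le N/4$. By Lemma 4, with probability at least $1/2$ we have $k+m\le N$ and $\Delta_k+\dots+\Delta_{k+m-1}>n^{3/2}$. On this event, either one of these gaps exceeds $s$, or their truncations at $s$ add up to more than $n^{3/2}$. By (13),

$$\tfrac12\le m\,p_N(s)+Cm\,s^{1/3}n^{-3/2}.$$

Choose $n=C_1s^{2/3}$, with $C_1$ so large that the last term is at most $1/4$. The conditions $n\le n_*$ and $m\le N/4$ hold when $s\le cn_*^{3/2}$. We conclude that $p_N(s)\ge1/(4m)\ge cs^{-2/3}$.

**The universal limit.** For uniform $k$, consider the random vector

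$$J=\big((y_{k+j}-y_k)^{-1}\big)_{j\ne0}\in\ell^2,$$

with zero entries when $k+j$ is not a label. By (7) and Lemma 1,

$$N^{-1}\langle|f+\sigma|^2\rangle\le C(1/\kappa+L/N).\tag{14}$$

Let $Q_n$ be the law of $J$ for the system with $n$ particles, $\kappa=n$ and $\gamma=0$.

We build a comparison configuration $y'$. Split the labels into consecutive blocks of size $n$ and fewer than $n$ remaining singletons. In each block, place the fixed point of the $n$-particle system just described, using the current orientations $\sigma_i$. Then move the blocks and singletons infinitely far apart. Applying (14) to each block gives

$$N^{-1}\langle|f'+\sigma|^2\rangle\le C(1+\log n)/n+n/N.$$

As $N\to\infty$, the law of the vector $J$ of $y'$ tends to $Q_n$ in the Wasserstein distance $\mathcal W_2$ on $\ell^2$. Lemma 2 therefore gives

$$\limsup_{N,\kappa\to\infty}\mathcal W_2\big(\mathrm{Law}(J),Q_n\big)^2\le C(1+\log n)/n.$$

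It follows that $(Q_n)$ is Cauchy and that $\mathrm{Law}(J)$ converges to its limit. This limit involves neither $\gamma$ nor the relative rate.

By (3) the gaps are tight, so all entries of the limit are nonzero and the positions converge. Stationarity of the increments follows from the uniform choice of $k$. The increments are positive because $1/\Delta_k$ is tight, and the bounds (3) pass to the limit. Finally, Lemma 2 and (14) give $\langle|J|^2\rangle=N^{-1}\langle|f|^2\rangle\to1$. Convergence in $\mathcal W_2$ preserves the second moment, which gives the sum rule. This proves Theorem 1. ∎

## V. LARGE $N$ LIMIT IN THE BULK

From now on $v_0^2=N$. Constants may also depend on a bound for $g_N$ or $R_N$.

### A. Convergence

**The noise.** By Donsker's theorem, $B^N$ converges in law to the Gaussian field $B$ at any finite set of times. Doob's inequality gives $\langle\|B_t^N-B_{t'}^N\|_\infty^2\rangle\le16\gamma|t-t'|$, so the error made by discretizing time is small uniformly in $N$. Hence $(B^N,B_0^N)$ converges in law to $(B,B_0)$ in $\mathcal B\times C[0,1]$. By Skorokhod's representation we may assume that the convergence is almost sure.

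**Moments.** For $\theta>0$ define

$$\zeta_t(\theta)=\sup_u\big(-B_t(u)-\theta u\big),\qquad\bar\zeta(\theta)=\int_{-\infty}^0e^t\zeta_t(\theta)\,dt.$$

The definition (4) gives

$$\Gamma[B](u)\ge-\theta u-\bar\zeta(\theta).\tag{15}$$

For the forcing $B^N$, the exponential supermartingale of the walk gives $\mathbb P(\zeta_t(\theta)>a)\le e^{-2\theta a}$. Combine $X(u)\ge Y(u)/u$ with (12) and (15), taking $\theta=u^{-1/2}$. This yields $\langle X(u)_-^2\rangle\le C/u$, and by reflection $\langle X(u)_+^2\rangle\le C/(1-u)$. For any force (2) with $R_N$ bounded, we conclude that

$$\Big\langle\int_0^1|X|^{3/2}du\Big\rangle\le C.\tag{16}$$

**The limit map.** If $R_N\to0$, then (12) gives $\Phi_N[B^N]\to\Gamma[B]$. Now take the logarithmic interaction with coupling $g>0$, and write $\Phi_{N,g}$ for the solution map. We claim first that

$$\|\Phi_{N,g}[B]-\Phi_{N,g+g'}[B]\|_\infty\le\sqrt{g'}.\tag{17}$$

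Indeed, the solution with coupling $g+g'$ satisfies the hypothesis of Lemma 5 for coupling $g$. Conversely, add to the solution with coupling $g$ the function $Y^{\rm eq}$ for coupling $g'$. The sum satisfies the hypothesis of Lemma 5 for coupling $g+g'$, because $\frac{g+g'}{a+b}\le\frac ga+\frac{g'}b$. Since $|Y^{\rm eq}|\le\sqrt{g'}$, we obtain (17).

Next we compare two system sizes. Fix a step forcing $B$, and let $N'\ge2N$. Let $\tilde X,\tilde Y$ describe the $N'$-particle system. Interpolating (11) linearly gives $\partial_t\tilde Y=-\tilde Y-\tilde P+\tilde B$, where $\tilde B$ is the interpolation of $B$ on the fine grid and

$$\tilde P(u)=2g\iint_{u_1<u<u_2}\frac{\mathbf 1\{\tilde X(u_1)\ne\tilde X(u_2)\}}{\tilde X(u_2)-\tilde X(u_1)}\,du_1du_2.$$

Let $z_i$ be the average of $\tilde X$ over the $i$-th coarse cell. On the product of two coarse cells $i<j$, the indicator excludes an area of at most $N'^{-2}$. By the Cauchy-Schwarz inequality, this product contributes at least $2g\,(1-N^2/N'^2)^2N^{-2}/(z_j-z_i)$.

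Thus $\tilde Y$, restricted to the coarse grid, satisfies the hypothesis of Lemma 5 for coupling $g(1-N^2/N'^2)^2$ and forcing $\tilde B$. Using convexity between grid points, and (17), we obtain

$$\limsup_{N'\to\infty}\Phi_{N',g}[B](u)\le\Phi_{N,g}[B](u)\qquad\text{for every }N.$$

So $\Phi_{N,g}[B]$ converges pointwise to $\inf_N\Phi_{N,g}[B]$, which is finite by (12). The uniform Lipschitz bound extends this convergence to all $B\in\mathcal B$. Together with (17), it shows that $\Phi_{N,g_N}[B^N]$ converges pointwise to a convex function $Y$ depending only on $g$ and $B$.

In both cases, convexity implies that the step functions $X$, now written $X^N$, converge to $X=Y'$ at its continuity points. Hence $\mu_N$ converges to the image $\mu$ of Lebesgue measure under $X$.

Adding $u\varphi(t)$ to $B_t(u)$ translates the gas by $\int_{-\infty}^0e^t\varphi(t)\,dt$. The process $B_t(1)$ is independent of the bridges $B_t(u)-uB_t(1)$. Therefore $\langle\mu\rangle$ is a convolution with a Gaussian, and has a smooth density.

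### B. The dimension

Lemma 1 bounds $\langle D\rangle$ only by $C\log N$ here, which is not enough. The following weighted bound, proved in Appendix B, removes the logarithm.

**Lemma 8.** *Let $\omega(x)=(1+x^2)^{-3/8}$. If $g_N$ is bounded, the measures*

$$\eta_N=\big(\omega(X^N)^2|\dot X^N|^2+|\dot X^N|\big)\,du$$

*on $[0,1]$ have bounded mean mass.*

By Fatou's lemma, almost every realization has a subsequence along which $\eta_N$ converges weakly to a finite measure $\eta$. Fix such a realization and subsequence. Note that

$$\ell_0=2g_NN^{-3/2},\qquad\frac{F_k}{\sqrt N}=B^N_0(k/N)-\int_0^{k/N}\dot X^N.$$

Let $u\in(0,1)$ be a continuity point of $X$ and not an atom of $\eta$. This excludes only countably many points. The $X^N$ are uniformly bounded near $u$. Hence, for short intervals $I$ near $u$,

$$\int_I|\dot X^N|\le C_u\sqrt{|I|\,\eta_N(I)}.\tag{18}$$

**Upper bound on the mass.** Let $g>0$ and $0<\epsilon<1/2$, and put $k=\lceil uN\rceil$. We use (18), the boundedness of $\eta_N([0,1])$, and the Hölder continuity of $B_0$. They give, uniformly in $j$,

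$$|F_j-F_k|/\sqrt N\le C_{u,\epsilon}\,(|j-k|/N)^{1/2-\epsilon}+o(1).$$

For small $r$ and large $N$, condition (10) thus holds with $n=rN$ and $K=C'_{u,\epsilon}r^{-\epsilon}$. Lemma 4 then gives

$$\mu\big(\{x:|x-X(u)|<2gr^{3/2}\}\big)\le C''_{u,\epsilon}\,r^{1-\epsilon}.\tag{19}$$

**Lower bound on the mass.** Let $g\ge0$. Call $r=2^{-m}$ *good* at $u$ if, throughout $[u-r/2,u+r/2]$, the path $B_0$ lies at least $\sqrt r$ above its chord over $[u-r,u+r]$. For fixed $u$ this event has a positive probability, independent of $m$ for large $m$. Brownian scaling is ergodic. By Fubini's theorem, almost surely, the good values of $m$ have positive asymptotic frequency for almost every $u$.

By (18) and $\eta(\{u\})=0$,

$$\limsup_N\int_{u-r}^{u+r}|\dot X^N|=o(\sqrt r)\qquad(r\to0).$$

For a small good $r$, apply (8) with $a=\lfloor(u-r)N\rfloor$ and $b=\lfloor(u+r)N\rfloor$. For large $N$, we have $e_k\ge\frac12\sqrt{rN}$ whenever $|k/N-u|\le r/2$. The corresponding gaps $\Delta_k$ add up to at most $5(rN)^{3/2}$. Multiplying by $\ell_0$ and passing to the limit gives

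$$\mu\big(\{x:|x-X(u)|\le10gr^{3/2}\}\big)\ge r.\tag{20}$$

If $g=0$, this says that $X(u)$ is an atom for almost every $u$. This proves Theorem 2(b).

If $g>0$, successive good values of $m$ have ratio tending to $1$. Hence (19) and (20) show that the local dimension of $\mu$ at $X(u)$ equals $2/3$ for almost every $u$.

### C. The support in the persistent limit

Let $\gamma=0$ and $g>0$, and fix $\delta>0$. Now $H=0$. By (9) and Lemma 7(i), $\mathbb P(\Delta_k>s)\le Cs^{-2/3}$ for all $\delta N\le k\le(1-\delta)N$ and $s\le(\delta N)^{3/2}$.

The particles with these labels can be covered by $1+\sum_k\min(\Delta_k/s,1)$ intervals of length $\ell=s\ell_0$. For small $\ell$, the mean of this number is at most $1+CNs^{-2/3}\le C\ell^{-2/3}$. By Fatou's lemma, the same bound holds for the mean covering number of the closure of $X((\delta,1-\delta))$. The Borel-Cantelli lemma along dyadic $\ell$ shows that this set has upper box dimension at most $2/3$.

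Up to two points, the support of $\mu$ is a countable union of such sets. Its Hausdorff dimension is therefore at most $2/3$. The reverse inequality follows from the local dimension of $\mu$. This completes the proof of Theorem 2. ∎

## VI. LARGE $N$ LIMIT AT THE EDGE

We now prove Theorem 3. Tightness follows from (16), and the case $R_N\to0$ was treated in Section V A.

Suppose $R_N\le R$, and pass to a subsequence along which $(\mu_N,B^N)$ converges. By (12), the quantile function of the limit $\mu$ is the derivative of a convex function $Y$ with

$$\Gamma[B](u)-Ru\le Y(u)\le\Gamma[B](u).$$

By reflection symmetry it suffices to study the left tail. For $0\le u\le z^2$ put

$$Y^z(u)=zY(u/z^2),\qquad\Gamma^z(u)=z\,\Gamma[B](u/z^2).$$

Then $|Y^z-\Gamma^z|\le Ru/z$, so the interaction disappears as $z\to\infty$. The quantity $T_z=z^2\mu((-\infty,-z))$ is the smallest minimizer of $Y^z(u)+u$.

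By Brownian scaling, $\Gamma^z$ has the law of (4) with martingales taking values in $[0,z^2]$. These infima decrease with $z$. Their limit $\Gamma^\infty$ is convex and satisfies

$$-\theta u-\bar\zeta(\theta)\le\Gamma^\infty(u)\le\bar B(u):=\int_{-\infty}^0e^tB_t(u)\,dt.\tag{21}$$

Here $\zeta_t(\theta)$ is the supremum over the whole half-line, an exponential variable of mean $1/(2\theta)$. In particular $\Gamma^\infty$ is finite and $\Gamma^\infty(0^+)=0$.

The process $\Gamma^\infty$ is invariant in law under Brownian scaling. Hence the probability that it has a linear piece of slope $-\theta$ is the same for all $\theta>0$. Each realization has only countably many such slopes, so this probability is zero. Thus $\Gamma^\infty(u)+\theta u$ has an almost surely unique minimizer $T(\theta)$, distributed as $T(1)/\theta^2$. By convexity, $T_z$ converges in law to $T(1)$.

For $z\ge4R$, the bound (15) gives $Y^z(u)\ge-u/2-\bar\zeta(1/4)$, with $\bar\zeta$ computed from the rescaled field. Since $Y^z(T_z)+T_z\le0$, we get $T_z\le2\bar\zeta(1/4)$. The law of this bound is integrable and does not depend on $z$. Therefore $\langle T_z\rangle\to\langle T(1)\rangle$.

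It remains to identify this limit. We have

$$-\min_u\big(\Gamma^\infty(u)+u\big)=\int_1^\infty T(\theta)\,d\theta,$$

and the right side has mean $\langle T(1)\rangle$. The left side has mean $A(\gamma)$, because $(-B_{-s})$ and $(B_s)$ have the same law. This proves (5).

Finally, $\bar B$ is a Brownian motion with variance $1/(1+2\gamma)$ per unit of $u$. The two sides of (21) then give the two bounds on $A(\gamma)$. ∎

## VII. CONCLUSION

We have described the steady state of the active DBM at strong activity, for every fixed tumbling rate. The exponent $2/3$ governs the gaps as soon as $N$ and $\kappa$ are large. On the line $\kappa\sim N$ it reaches the size of the whole gas, which converges to a random singular measure. Beyond that line the gas collapses into point clusters. The cubic tail of the mean density is universal because, by (12), the interaction changes the partial sums by at most a term linear in the mass, while near the edge the noise grows like its square root.

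Three refinements are not proved here. We obtain the gap tail only up to constants. We prove the $z^{-3}$ law in integrated form, and not pointwise. For $\gamma>0$ we determine the dimension of the measure, but not that of its closed support.

## Appendix A: Proof of Lemma 7

**A persistence bound.** Let $\xi$ be a simple random walk started at $0$. For $\beta\ge0$, real $r>0$ and integer $m\le\min(r,N)$, we claim that

$$\mathbb P\big(\xi_j\ge-\beta j/\sqrt r-\sqrt j/L\ \text{ for all }j\le m\big)\le\frac{Ce^{C\beta}}{\sqrt{m+1}}.\tag{A1}$$

Estimates of this kind are standard [12, 13]. We give the proof in order to track the constants.

Put $\psi_j=\beta j/\sqrt r+\sqrt j/L$. Let $\tau$ be the first $j$ with $\xi_j+\psi_j<0$, and let $q_m=\mathbb P(\tau>m)$. Since $\xi_\tau+\psi_\tau\ge-1$, optional stopping gives

$$\langle(\xi_m)_+\mathbf 1_{\tau>m}\rangle\le1+\sum_{j=1}^m(\psi_j-\psi_{j-1})\,q_{j-1}.$$

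Both $(\xi_m)_+$ and $\mathbf 1_{\tau>m}$ are increasing functions of the steps. By Harris' inequality, the left side is at least $c\sqrt{m+1}\,q_m$ for $m\ge1$. We also have $\sum_{j\le m}(\psi_j-\psi_{j-1})/\sqrt j\le2\beta+1$. The discrete Gronwall lemma, applied to $\sqrt{m+1}\,q_m$, gives (A1).

**Proof of (i).** The walks to the left and to the right of $k$ are independent. By symmetry, it suffices to consider $\theta\sqrt r\in[\beta,\beta+1]$ for each integer $\beta\ge0$. By (A1), the constraint on the left walk has probability at most $Ce^{C\beta}/\sqrt r$.

The right walk $\xi$ satisfies the event in (A1) with slope parameter $1$, and also $\xi_r\ge(\beta-2)\sqrt r$. If $\beta\ge4$, then for some $1\le l\le\log_2r$,

$$\xi_{2r/2^l}-\xi_{r/2^l}\ge c\beta\,2^{-l/4}\sqrt r.$$

By Hoeffding's inequality, this has probability at most $\exp(-c\beta^22^{l/2})$. It is independent of the constraint up to time $r/2^l$, which has probability at most $C2^{l/2}/\sqrt r$. Summing over $l$, the right walk costs at most $Ce^{-c\beta^2}/\sqrt r$. The same bound holds for $\beta<4$ by (A1). Multiplying the two probabilities and summing over $\beta$ proves (i).

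**Proof of (ii).** Outside an event of probability $C/N$, we have $|S_a-S_b|\le3\sqrt{L|a-b|}$ for all $a,b$. Then $E_{k,r}$, taken at $j=\pm r$, forces $|\theta|\le5\sqrt{L/r}$. So it implies the event

$$G_k:\qquad S_{k+j}-S_k\ge-6|j|\sqrt{L/r}-\sqrt{|j|}/L\qquad(|j|\le r/L).$$

Take $k_1<\dots<k_m$ in an interval of length $r/L$. Use $G_{k_a}$ on the left half of $[k_a,k_{a+1}]$, and $G_{k_{a+1}}$ on its right half. These constraints involve disjoint sets of steps. By (A1), with $r/L$ in place of $r$,

$$\mathbb P(G_{k_1}\cap\dots\cap G_{k_m})\le\prod_{a<m}\frac C{k_{a+1}-k_a}.$$

The number $\mathcal Z$ of labels in the interval for which $G_k$ occurs thus satisfies $\langle\binom{\mathcal Z}m\rangle\le N(CL)^m$. Take $m=\lceil L\rceil$ and use $\binom zm\ge(z/m)^m$. This gives $\mathbb P(\mathcal Z\ge C'L^2)\le N^{-3}$.

Now take a union bound over the at most $CNL$ choices of $r$ and of the interval. The labels in an interval of length $4r$ are covered by $CL$ intervals of length $r/L$. This proves (ii). ∎

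## Appendix B: Proof of Lemma 8

Write $g=g_N$, $x_{ij}=x_i-x_j$ and $\omega_i=\omega(x_i)$.

**A bound on logarithms.** Multiply (1) by $i/N^2$, sum over $i$, and average. By (6) and (16),

$$\frac{2g}{N^2}\Big\langle\sum_{i<j}\frac{(j-i)/N}{x_j-x_i}\Big\rangle=\Big\langle\frac1N\sum_i\frac iN\,x_i\Big\rangle\le C.$$

We have $(\log_+t)^2\le t$ and

$$\log_+\frac1{|x_{ij}|}\le\log\frac N{|i-j|}+\log_+\frac{|i-j|/N}{|x_{ij}|}.$$

Using (16) again for the large distances, we obtain

$$\frac{g^2}{N^2}\Big\langle\sum_{i\ne j}\big(1+\big|\log|x_{ij}|\big|\big)^2\Big\rangle\le C.\tag{B1}$$

**The weighted dissipation.** Let $\Theta=N^{-1}\langle\sum_i\omega_i^2\dot x_i^2\rangle$, which is finite. Multiply (1) by $\omega_i^2\dot x_i/N$, sum, and average. We estimate the three resulting terms.

The trap term is a total time derivative, so its mean vanishes.

By (6), the active term equals $2\gamma N^{-1/2}\langle\sum_i\sigma_i\Omega(x_i)\rangle$, where $\Omega'=\omega^2$. The function $\Omega$ is bounded and increasing. Abel summation bounds this term by $CN^{-1/2}\langle\max_k|S_k|\rangle\le C$.

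From the interaction term, subtract the time derivative of $gN^{-2}\sum_{i\ne j}\omega_i\omega_j\log|x_{ij}|$, which has mean zero. What remains is

$$\frac{2g}{N^2}\Big\langle\sum_{i\ne j}\dot x_i\Big[\omega_i\,\frac{\omega_i-\omega_j}{x_{ij}}-\omega'(x_i)\,\omega_j\log|x_{ij}|\Big]\Big\rangle.$$

Since $|\omega'|\le\omega\le1$, the bracket has modulus at most $\omega_i(1+|\log|x_{ij}||)$. By the Cauchy-Schwarz inequality and (B1), this term is at most $C\sqrt\Theta$.

Hence $\Theta\le C+C\sqrt\Theta$, and $\Theta$ is bounded. Finally, (16) gives

$$\Big\langle\int_0^1|\dot X^N|\Big\rangle\le\Theta^{1/2}\Big\langle\int_0^1\big(1+(X^N)^2\big)^{3/4}\Big\rangle^{1/2}\le C.\qquad∎$$
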